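\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ones}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Em}{E^{(m)}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf A Short Proof of Strong Consistency for Graph Laplacians in the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral clustering splits a graph according to the signs of a Fiedler vector. Deng, Ling and Strohmer proved that, for both the unnormalized and the normalized Laplacian, this rule recovers the two communities of the stochastic block model exactly, down to the information-theoretic threshold. We give a short proof of their theorem, including its entrywise error bound, that treats the two Laplacians together. The Fiedler vector is regarded as the solution of a positive definite linear system with four scalar parameters. Rounding these parameters replaces all eigenvector perturbation theory by a union bound. The only results quoted are the min-max principle and Bennett's inequality.
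\end{abstract}

\section{Introduction}

Community detection asks for the hidden groups of a network when only its edges are observed. A classical method computes the eigenvector for the second smallest eigenvalue of a graph Laplacian, called the Fiedler vector, and divides the vertices by the signs of its entries~\cite{Von07}. To show that this method makes no mistake, one has to control every entry of that vector.

The usual test case is the stochastic block model $\mathcal G(n,p,q)$~\cite{HLL83}. Here $n$ is even, and vertex $i$ has the label $z_i=1$ if $i\le n/2$ and $z_i=-1$ otherwise. The adjacency matrix $A$ is symmetric, and its entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with
\[
\PP(A_{ij}=1)=\begin{cases}p,& z_i=z_j,\\ q,& z_i\ne z_j.\end{cases}
\]
A method is \emph{strongly consistent} if it returns $\pm z$ with probability $1-o(1)$. Throughout the paper, $\alpha>\beta\ge 0$ are constants and
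\begin{equation}\label{eq:regime}
p=\frac{\alpha\log n}{n},\qquad q=\frac{\beta\log n}{n},\qquad \sqrt\alpha-\sqrt\beta>\sqrt2 .
\end{equation}
Deng, Ling and Strohmer~\cite{DLS21} proved that Laplacian spectral clustering is strongly consistent under~\eqref{eq:regime}. Our question is how much machinery this theorem needs.

\subsection{Related work and our contributions}

Condition~\eqref{eq:regime} is sharp, since exact recovery is impossible when $\sqrt\alpha-\sqrt\beta<\sqrt2$~\cite{ABH16,MNS16}. Abbe, Fan, Wang and Zhong~\cite{AFWZ20} showed that the second eigenvector of $A$ attains the threshold. They use the leave-one-out method (see also~\cite{ZB18}), in which an eigenvector is compared with the eigenvector of a matrix whose noise has been removed from one row and column.

Laplacians are harder, because the degrees depend on the other entries and deviate from their means by as much as order $\log n$. Strong consistency in more general block models was studied by Su, Wang and Zhang~\cite{SWZ20} for the normalized Laplacian and by Lei~\cite{Lei19} for the unnormalized one. Bhaskara et al.~\cite{BJK24} adapt the argument of~\cite{DLS21} for the unnormalized Laplacian to semirandom models, and give up the sharp constant in exchange for a cleaner and more flexible proof. The proof in~\cite{DLS21} is the only one we know that reaches the threshold for both Laplacians.

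We also leave out one vertex at a time, but we do so in a \emph{linear system} instead of an eigenvalue problem. This removes most of the components of the earlier proof.
\begin{itemize}
\item No two eigenvectors are ever compared. We therefore need no Davis--Kahan theorem, ordinary or generalized, no estimate of a third eigenvalue, and no concentration bound for the normalized Laplacian.
\item One argument covers both Laplacians. They are distinguished only in a Rayleigh quotient bound and in an orthogonality relation.
\item We scale the Fiedler vector to have maximum norm one. Its $\ell_2$ estimate then takes one line, and no separate delocalization estimate is required.
\item The minimum degree is bounded by the same Chernoff calculation that produces the threshold, without Poisson approximation.
\item The sharp estimate $\|A-\EE A\|=O(\sqrt{\log n})$ of~\cite{FO05,LR15} is not used. A cruder bound suffices, and we prove it in full.
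\end{itemize}
We recover the two main theorems of~\cite{DLS21} and the accompanying entrywise approximation. Their auxiliary results on eigenvalues and on concentration are bypassed rather than reproved.

Several ingredients are borrowed. The approximating vector in~\eqref{eq:approx} and the comparison of the second eigenvalue with the minimum degree come from~\cite{DLS21}. The lower bound for $z_i(Az)_i$ is from~\cite{ABH16,AFWZ20}, and the use of a Bennett-type bound on a single row follows~\cite{AFWZ20}. Our norm estimate is a crude form of the discrepancy argument of Bilu and Linial~\cite{BL06}. Expressing an outlying eigenvector through the resolvent of the noise, and taking a union bound over a grid of spectral parameters, are familiar devices in random matrix theory; see for example~\cite{BGN11,EKYY13}. Our contribution is to combine them so that the perturbation analysis becomes unnecessary.

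\subsection{Organization of the paper}

Section~\ref{s:prelim} defines the Fiedler vectors and states the two results that we quote. Section~\ref{s:main} presents the theorem and the four lemmas behind it. Section~\ref{s:proofs} contains all proofs.

\subsection{Notation}

We write $\ell=\log n$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|x\|_\infty=\max_i|x_i|$. The all-ones vector is $\ones$, and $\diag(x)$ is the diagonal matrix with diagonal $x$. All constants, including those in $O(\cdot)$, depend only on $\alpha$ and $\beta$. We always assume that $n$ is large in terms of $\alpha$ and $\beta$.

\section{Preliminaries}\label{s:prelim}

\subsection{The Laplacians and their Fiedler vectors}

Let $d_i=(A\ones)_i$, $D=\diag(A\ones)$ and $L=D-A$. Then $x^\top Lx=\sum_{i<j}A_{ij}(x_i-x_j)^2$, so $L$ is positive semidefinite and $L\ones=0$. Both forms of spectral clustering solve
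\[
Lu=\lambda Nu,\qquad N=I\ \text{(unnormalized)}\quad\text{or}\quad N=D\ \text{(normalized)}.
\]
The matrix $D$ will be positive definite on the event where we work. From now on $\lambda$ is the second smallest eigenvalue of this problem, counted with multiplicity. A \emph{Fiedler vector} is an eigenvector $u$ for $\lambda$ such that
\begin{equation}\label{eq:orth}
\ones^\top Nu=0 .
\end{equation}
One always exists, and~\eqref{eq:orth} is automatic if $\lambda>0$. We write the eigenvalue equation as
\begin{equation}\label{eq:eig}
\Delta u=Au,\qquad \Delta:=D-\lambda N .
\end{equation}

Let $V=\operatorname{span}\{\ones,z\}$ be the space of vectors that are constant on each community. The orthogonal projection $P$ onto $V$ averages a vector over each community. Put
\[
A^*=\EE A=\frac{p+q}{2}\ones\ones^\top+\frac{p-q}{2}zz^\top,\qquad E=A-A^*,\qquad \bar d=\frac{\alpha+\beta}{2}\,\ell .
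\]
Then $A^*=PA^*=A^*P$, and
\[
A^*\ones=\bar d\,\ones,\qquad A^*z=\frac{\alpha-\beta}{2}\,\ell\, z,\qquad \|A^*\|=\bar d\le\alpha\ell,\qquad D=\bar dI+\diag(E\ones).
\]

\subsection{Two classical inequalities}

\begin{theorem}[\bf Min-max principle]\label{thm:minmax}
Let $M$ be symmetric, $N$ symmetric positive definite, and $W$ a two-dimensional subspace. The second smallest eigenvalue of the problem $Mu=\lambda Nu$ is at most $\max_{0\ne v\in W} v^\top Mv/v^\top Nv$.
\end{theorem}

\begin{theorem}[\bf Bennett~\cite{Ben62}]\label{thm:bennett}
Let $\xi_k$ be finitely many independent Bernoulli variables with means at most $p$. Let $\gamma_k$ be fixed numbers with $|\gamma_k|\le K$ and $\sum_k\gamma_k^2\le\nu$. Then for $h>0$,
\[
\PP\Big(\Big|\sum_k\gamma_k(\xi_k-\EE\xi_k)\Big|\ge h\Big)\le 2\Big(1+\frac{Kh}{p\nu}\Big)^{-h/(2K)} .
\]
\end{theorem}

This is the usual form of Bennett's inequality, with variance at most $p\nu$, weakened by means of $(1+t)\log(1+t)-t\ge\frac t2\log(1+t)$.

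\section{Main results}\label{s:main}

We first show that $Az$ has the correct signs with a margin of order $\ell$, and that the diagonal entries of $\Delta$ are positive and of order $\ell$. By~\eqref{eq:eig}, it then remains to show that $Au$ changes little in every entry when $u$ is replaced by its community averages $Pu$.

\subsection{Concentration of the degrees and the adjacency matrix}\label{s:conc}

\begin{lemma}\label{lem:deg}
There is a constant $\epsilon>0$ such that, with probability $1-o(1)$, for all $i$,
\begin{equation}\label{eq:deg}
z_i(Az)_i\ge\epsilon\ell,\qquad (\beta+\epsilon)\ell\le d_i\le3\alpha\ell,\qquad \sum_j|E_{ij}|\le4\alpha\ell .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:norm}
With probability $1-o(1)$,
\begin{equation}\label{eq:norm}
\|E\|\le(8\sqrt\alpha+4\alpha)\,\ell^{3/4}.
\end{equation}
\end{lemma}

Let $\mathcal E$ be the event that~\eqref{eq:deg} and~\eqref{eq:norm} both hold.

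\subsection{Eigenvalue bound}\label{s:eig}

Apart from $\lambda\ge0$, all we need to know about the spectrum is an upper bound for $\lambda$. It puts the two Laplacians into the same form.

\begin{lemma}\label{lem:Delta}
There is a constant $c>0$ such that on $\mathcal E$, for $N=I$ and for $N=D$, we have $c\ell\le\Delta_{ii}\le3\alpha\ell$ for all $i$, and
\[
\Delta=\mu I+s\diag(E\ones)\qquad\text{for some }\mu\in[c\ell,\alpha\ell]\text{ and }s\in[0,1].
\]
\end{lemma}

\subsection{Strong consistency}\label{s:strong}

The following statement contains Theorems~3.8 and~3.11 of~\cite{DLS21} (numbered as in the arXiv version).

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:regime}. There is $\eta=\eta(\alpha,\beta)>0$ such that the following holds with probability $1-o(1)$, for $N=I$ and for $N=D$. Every Fiedler vector $u$ with $\|u\|=1$ satisfies, after a possible change of sign,
\begin{equation}\label{eq:sign}
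\sqrt n\,z_iu_i\ge\eta\qquad\text{for all }i,
\end{equation}
and
\begin{equation}\label{eq:approx}
\big\|\sqrt n\,u-(D-\lambda N)^{-1}Az\big\|_\infty=O\Big(\frac1{\log\log n}\Big).
\end{equation}
If $\beta>0$, then also $\lambda>0$, so that these conclusions apply to every unit eigenvector for $\lambda$.
\end{theorem}

When $\beta=0$ the graph is disconnected, and the convention~\eqref{eq:orth} is needed to exclude eigenvectors such as $\ones$. The main step towards the theorem is the next lemma.

\begin{lemma}\label{lem:key}
With probability $1-o(1)$, for $N=I$ and for $N=D$, every Fiedler vector $x$ with $\|x\|_\infty=1$ satisfies
\[
\|x-Px\|=O\big(\sqrt n\,\ell^{-1/4}\big)\qquad\text{and}\qquad \|A(x-Px)\|_\infty=O(\ell/\log\ell).
\]
\end{lemma}

If $x-Px$ were independent of the $m$th row of $A$, the bound on the $m$th entry of $A(x-Px)$ would follow from the first estimate and Bennett's inequality. The failure probability could be made smaller than any fixed power of $n$. Hence it is enough that $x-Px$ be close to one of \emph{polynomially many} vectors that are independent of this row. Such a list exists because $x$ solves
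\[
(\Delta-E)x=A^*Px .
\]
Given $E$, this positive definite system is determined by four numbers: $\mu$, $s$ and the two community averages of $x$. We delete row and column $m$ of $E$ and let the four numbers run through a grid.

\section{Proofs}\label{s:proofs}

\subsection{Proofs for Section~\ref{s:conc}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:deg}]
Choose $\theta>0$ such that
\[
J:=\tfrac\alpha2(1-e^{-\theta})-\tfrac\beta2(e^\theta-1)>1 .
\]
If $\beta>0$, the choice $e^\theta=\sqrt{\alpha/\beta}$ gives $J=(\sqrt\alpha-\sqrt\beta)^2/2>1$. If $\beta=0$, any large $\theta$ works.

Fix $i$. Let $X\sim\mathrm{Bin}(n/2,p)$ and $Y\sim\mathrm{Bin}(n/2,q)$ count its neighbors in its own and in the other community. These variables are independent, $z_i(Az)_i=X-Y$, and $d_i=X+Y$. From $1+t\le e^t$ we get
\[
\EE e^{-\theta X}\le n^{\frac\alpha2(e^{-\theta}-1)},\qquad
\EE e^{\theta Y}\le n^{\frac\beta2(e^\theta-1)},\qquad
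\EE e^{\theta(\beta\ell-Y)}\le n^{\frac\beta2(2\theta+e^{-\theta}-1)} .
\]
The third bound is at most the second, since $2\theta\le e^\theta-e^{-\theta}$. Thus both $T=z_i(Az)_i$ and $T=d_i-\beta\ell$ satisfy $\EE e^{-\theta T}\le n^{-J}$. With $\epsilon=(J-1)/(2\theta)$, Markov's inequality gives
\[
\PP(T\le\epsilon\ell)\le n^{\theta\epsilon-J}=o(1/n).
\]
Theorem~\ref{thm:bennett} with $K=1$, $\nu=n$ and $h=2\alpha\ell$ gives $\PP(d_i>3\alpha\ell)\le2\cdot3^{-\alpha\ell}=o(1/n)$, as $\alpha>2$. Take a union bound over $i$, and note that $\sum_j|E_{ij}|\le d_i+\bar d$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:norm}]
We first show that, with probability at least $1-2/n$,
\begin{equation}\label{eq:disc}
|f^\top Eg|\le8k\sqrt{\alpha\ell}
\end{equation}
for all $k$ and all $f,g\in\{0,\pm1\}^n$ that vanish outside a common set of size $k$. For a fixed pair, $f^\top Eg$ is a combination of at most $k^2$ of the variables $E_{ij}$, $i\le j$, with coefficients in $[-2,2]$. Apply Theorem~\ref{thm:bennett} with $K=2$ and $\nu=4k^2$. Since $1+\delta t\ge(1+t)^\delta$ for $t\ge0$ and $0\le\delta\le1$, the pair violates~\eqref{eq:disc} with probability at most
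\[
2\Big(1+\frac4{\sqrt{\alpha\ell}}\cdot\frac nk\Big)^{-2k\sqrt{\alpha\ell}}\le2(1+n/k)^{-8k}.
\]
There are at most $\binom nk9^k\le(9en/k)^k\le(1+n/k)^{6k}$ pairs. As $(1+n/k)^k\ge n$, the total failure probability over $1\le k\le n$ is at most $2/n$.

Now assume~\eqref{eq:deg} and~\eqref{eq:disc}, and let $x$ be any unit vector. For $t>0$, let $f_t$ have $i$th entry $\sgn(x_i)$ if $|x_i|>t$ and $0$ otherwise, and let $k(t)$ be the size of its support. Then
\[
x=\int_0^\infty f_t\,dt,\qquad \int_0^\infty 2t\,k(t)\,dt=\|x\|^2=1 .
\]
For $r<t$, the quantity $|f_r^\top Ef_t|$ is at most $8\sqrt{\alpha\ell}\,k(r)$ by~\eqref{eq:disc}, and at most $4\alpha\ell\,k(t)$ by~\eqref{eq:deg}. Put $R=\ell^{1/4}$. Using the first bound when $t\le Rr$ and the second when $r<t/R$, we obtain
\begin{align*}
|x^\top Ex|&\le2\iint_{0<r<t}|f_r^\top Ef_t|\,dr\,dt\\
&\le8\sqrt{\alpha\ell}\int_0^\infty2Rr\,k(r)\,dr+4\alpha\ell\int_0^\infty\frac{2t}R\,k(t)\,dt
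=(8\sqrt\alpha+4\alpha)\,\ell^{3/4}.\qedhere
\end{align*}
\end{proof}

\subsection{Proofs for Section~\ref{s:eig}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Delta}]
Since $\lambda\ge0$, we have $\Delta_{ii}\le d_i\le3\alpha\ell$. For the lower bounds, apply Theorem~\ref{thm:minmax} to the subspace $V$.

Let $N=I$, so that $s=1$ and $\mu=\bar d-\lambda$. Because $L\ones=0$ and $z\perp\ones$,
\[
\lambda\le\frac{z^\top Lz}n=\frac{\ones^\top A\ones-z^\top Az}{n}\le\beta\ell+2\|E\| .
\]
Hence $\Delta_{ii}\ge\epsilon\ell-2\|E\|$ and $\mu\ge\frac{\alpha-\beta}2\ell-2\|E\|$. This suffices, as $\|E\|=o(\ell)$.

Let $N=D$, so that $s=1-\lambda$, $\mu=s\bar d$ and $\Delta=sD$. Then
\[
s\ge\min_{0\ne v\in V}\frac{v^\top Av}{v^\top Dv}\ge\frac{\frac{\alpha-\beta}2\ell-\|E\|}{3\alpha\ell}\ge\frac{\alpha-\beta}{9\alpha}.
\]
This suffices, as $d_i\ge\epsilon\ell$.
\end{proof}

\subsection{Proofs for Section~\ref{s:strong}}

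\begin{proof}[\bf Proof of Lemma~\ref{lem:key}]
Steps 1 and 2 are deterministic and take place on $\mathcal E$. Put $v=Px$ and $w=x-v$, so that $\|v\|_\infty\le1$ and $\|w\|_\infty\le2$. By~\eqref{eq:eig} and Lemma~\ref{lem:Delta},
\begin{equation}\label{eq:system}
Hx=A^*v,\qquad H:=\Delta-E=\mu I+s\diag(E\ones)-E .
\end{equation}

\medskip\noindent\emph{Step 1: the $\ell_2$ bound.}
Applying $I-P$ to~\eqref{eq:system} gives $\mu w=(I-P)\big(Ex-s\diag(E\ones)x\big)$. Since $\|x\|_\infty=1$,
\begin{equation}\label{eq:l2}
\|w\|\le\frac{\|Ex\|+\|E\ones\|}{\mu}\le\frac{2\sqrt n\,\|E\|}{c\ell}=O\big(\sqrt n\,\ell^{-1/4}\big).
\end{equation}

\medskip\noindent\emph{Step 2: deleting a vertex and rounding.}
Fix $m$, and let $\Em$ be $E$ with its $m$th row and column set to zero. Round $\mu$, $s$ and the entries of $v$ towards zero to integer multiples of $1/n$, and call the results $\hat\mu$, $\hat s$ and $\hat v$. Define
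\begin{equation}\label{eq:y}
\hat H=\hat\mu I+\hat s\diag(\Em\ones)-\Em,\qquad y=\hat H^{-1}A^*\hat v-\hat v .
\end{equation}
To see that $\hat H$ is invertible, consider the diagonal matrix $\hat\mu I+\hat s\diag(\Em\ones)$. Its $m$th entry is $\hat\mu$. For $j\ne m$, its $j$th entry differs from $\Delta_{jj}$ by at most $|E_{jm}|+(1+4\alpha\ell)/n\le2$. So all of its diagonal entries are at least $c\ell-2$. Since $\|\Em\|\le\|E\|=o(\ell)$, the matrix $\hat H$ is positive definite and $\|\hat H^{-1}\|\le2/(c\ell)$.

With $F=E-\Em$ we have
\[
H-\hat H=(\mu-\hat\mu)I+(s-\hat s)\diag(E\ones)+\hat s\diag(F\ones)-F .
\]
By~\eqref{eq:deg}, the absolute values of the entries of these four matrices sum to at most $1$, $4\alpha\ell$, $8\alpha\ell$ and $8\alpha\ell$, respectively. As $\|x\|_\infty=1$, it follows that $\|(H-\hat H)x\|\le1+20\alpha\ell$. Moreover, $\|v-\hat v\|\le1$ and $\|A^*\|\le\alpha\ell$. By~\eqref{eq:system},
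\[
w-y=\hat H^{-1}\big((\hat H-H)x+A^*(v-\hat v)\big)-(v-\hat v),
\]
and therefore
\begin{equation}\label{eq:close}
\|w-y\|=O(1).
\end{equation}
Together with $\|w\|_\infty\le2$ and~\eqref{eq:l2}, this gives a constant $B=B(\alpha,\beta)$ such that
\begin{equation}\label{eq:small}
\|y\|_\infty\le B,\qquad \|y\|^2\le Bn/\sqrt\ell .
\end{equation}

\medskip\noindent\emph{Step 3: the union bound.}
Here we do not condition on $\mathcal E$. Let $\Gamma$ be the deterministic set of all triples
\[
(\hat\mu,\hat s,\hat v)\in[0,\alpha\ell]\times[0,1]\times\big(V\cap[-1,1]^n\big)
\]
whose coordinates are integer multiples of $1/n$. A vector in $V$ is specified by two of its entries, so $|\Gamma|=O(n^4\ell)\le n^5$. Form the vector $y$ in~\eqref{eq:y} for every triple in $\Gamma$ that makes $\hat H$ invertible, and let $\mathcal Y_m$ be the set of those $y$ that satisfy~\eqref{eq:small}.

The set $\mathcal Y_m$ is a function of $\Em$ alone, so it is independent of the $m$th row of $E$. Condition on $\Em$ and apply Theorem~\ref{thm:bennett} with $K=B$, $\nu=Bn/\sqrt\ell$ and $h=42B\ell/\log\ell$. For each $y\in\mathcal Y_m$,
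\[
\PP\big(|(Ey)_m|\ge h\,\big|\,\Em\big)\le2\Big(1+\frac h{\alpha\sqrt\ell}\Big)^{-h/(2B)}\le2\big(\ell^{1/3}\big)^{-21\ell/\log\ell}=2n^{-7}.
\]
Hence, with probability at least $1-2/n$, we have $|(Ey)_m|<h$ for all $m$ and all $y\in\mathcal Y_m$.

Suppose that this event and $\mathcal E$ both occur. For any $N$, $x$ and $m$, the vector $y$ of Step~2 belongs to $\mathcal Y_m$. Using $A^*w=0$, \eqref{eq:norm} and~\eqref{eq:close}, we conclude that
\[
|(Aw)_m|=|(Ew)_m|\le|(Ey)_m|+\|E\|\,\|w-y\|=O(\ell/\log\ell).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Suppose that $\mathcal E$ and the event of Lemma~\ref{lem:key} occur. Let $x=u/\|u\|_\infty$, and write
\[
x=a\ones+bz+w,\qquad w=x-Px .
\]
Choose the sign of $u$ so that $b\ge0$. If $N=I$, then~\eqref{eq:orth} says that $a=0$. If $N=D$, it says that $n\bar d\,a=-(E\ones)^\top x$. In both cases $|a|\le\|E\|/\bar d=O(\ell^{-1/4})$. By~\eqref{eq:eig}, \eqref{eq:deg} and Lemma~\ref{lem:key},
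\begin{equation}\label{eq:final}
\Delta x=b\,Az+r,\qquad r:=aA\ones+Aw,\qquad \|r\|_\infty=O(\ell/\log\ell).
\end{equation}

At a coordinate with $|x_i|=1$, equation~\eqref{eq:final} and Lemma~\ref{lem:Delta} give $c\ell\le3\alpha\ell\,b+\|r\|_\infty$. Thus $b\ge c/(4\alpha)$. At an arbitrary coordinate, they then give
\[
z_ix_i\ge\frac{b\epsilon\ell-\|r\|_\infty}{\Delta_{ii}}\ge\frac{c\epsilon}{15\alpha^2}=:\eta .
\]
Since $\sqrt n\,u=x/\rho$ with $\rho=\|x\|/\sqrt n\le1$, this proves~\eqref{eq:sign}.

Next, $\rho^2=a^2+b^2+\|w\|^2/n=b^2+O(\ell^{-1/2})$ and $\rho\ge b\ge c/(4\alpha)$. Hence $b/\rho=1+O(\ell^{-1/2})$. By~\eqref{eq:final},
\[
\sqrt n\,u-\Delta^{-1}Az=(b/\rho-1)\,\Delta^{-1}Az+\rho^{-1}\Delta^{-1}r .
\]
Every entry on the right is $O(1/\log\ell)$, which proves~\eqref{eq:approx}.

Finally, if $\lambda=0$, then $u^\top Lu=0$, so $u$ takes the same value at the two ends of every edge. By~\eqref{eq:sign}, no edge then joins the two communities. This has probability $(1-q)^{n^2/4}$, which is $o(1)$ when $\beta>0$.
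\end{proof}

\end{document}
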